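# Blind Spots of Amortized Variable Selection: Sharp Limits for Table Transformers without Column Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** SelectPFN (Luo, 2026) replaces Bayesian variable selection by one pass of a pretrained table transformer that has no column identities. Its consistency rests on a uniform-amortization assumption that the training loss cannot certify. We show that the architecture is itself an obstruction. Fix the dimension $p$, take i.i.d. Gaussian or uniform covariates, and let the response be the sign of the permutation that sorts $s$ of them, $3\le s<p$, plus Gaussian noise. The exact posterior under a finite prior containing this truth is consistent. Yet every network of Lipschitz gain $\Gamma$ gives all $p$ variables the same logit up to $O(\Gamma/\sqrt n)$, whatever its width. Our main result goes far below this scale. For uniform covariates, clipped responses and any fixed smooth backbone, the data can be coupled with pure noise so that the pooled representations agree to $O_P(n^{-\lfloor s/2\rfloor/2})$, and this order cannot be improved. After a Gaussian perturbation of any larger order, every shared readout ranks the variables asymptotically at random. Two constructions, without layer normalization, delimit the obstruction. Any gain of larger order than $\sqrt n$ suffices for every truth under these covariates, and one fixed layer selects consistently for every continuous truth under independent covariates with interval supports. Under dependent covariates, every fixed backbone has the same large-sample output on two analytic truths with different active sets, even if it is given column identities.

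## 1 Introduction

A pretrained variable selector is meant to be used unchanged on data sets of many sizes. A basic requirement is therefore consistency: with the truth and the number of variables fixed, enough rows should reveal the active set. For exact Bayesian posteriors this is a well-studied question. For a network that approximates a posterior, it also depends on what the network can compute.

Luo (2026) derives consistency of SelectPFN from two hypotheses. The exact posterior must be consistent (Assumption 4 there). The network's inclusion probabilities must also fall on the same side of $1/2$ as the exact ones with probability tending to one (Assumption 5, *uniform amortization*). Proposition 5 of that paper builds, for a given truth, an artificial map that has small training loss and violates the second hypothesis. The paper concludes that the hypothesis has to come from the architecture, and names it as its main open problem.

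We reverse the quantifiers and give one truth that works against all weights. Its simplest form is
$$f(x)=\operatorname{sign}(x_1-x_2)+\operatorname{sign}(x_2-x_3)+\operatorname{sign}(x_3-x_1),$$
with a fourth, irrelevant variable. In the large-sample limit, a cell sees only its own value, the response and the unordered values in its row. For this truth, that view has the same law in active and inactive columns. In a finite sample the columns do differ by chance, and a network could use these differences as names. Most of our work goes into measuring how much this can help.

**Contributions.**

1. *A blind spot.* On a finite meta-prior with Bayes loss tending to zero, networks of gain $o(\sqrt n)$ do asymptotically no better in log loss than ignoring the data (Theorem 1).
2. *The exact resolution.* For fixed smooth backbones, uniform covariates and clipped responses, the signal first becomes visible at resolution $n^{-\lfloor s/2\rfloor/2}$ (Theorem 2). This limits ranking and knockoff mode under arbitrary shared readouts.
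3. *Matching constructions.* Within our network class, the order $\sqrt n$ of the gain is sharp. For i.i.d. covariates with interval support, a blind spot needs a discontinuity and at least three active variables (Theorem 3).
4. *Dependent covariates.* For every fixed backbone, with or without column identities, two cosine regressions with different active sets have identical limiting outputs (Theorem 4).

Section 2 reviews related work, Section 3 defines the networks, Section 4 states the results and Section 5 discusses them. Proofs are in the appendix.

## 2 Related work

### 2.1 Consistency of amortized inference

Nagler (2023) shows that a pretrained predictor can remain biased because it does not localize. Zhu and Zhu (2026) prove consistency of an amortized selector, assuming that some weights represent the posterior inclusion probabilities exactly. Luo (2026) separates average accuracy from accuracy at a fixed truth. These works do not decide whether suitable weights for selection exist.

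### 2.2 Symmetry and expressive power

Column symmetry is known to be able to harm prediction. Qu et al. (2025) describe *representation collapse*, and Biloš et al. (2026) bound the accuracy of predictors whose row representation is assumed permutation invariant. For message-passing networks, the analogous limit is colour refinement (Morris et al., 2019; Xu et al., 2019). Keriven et al. (2021) study its large-sample form, and parity constructions against refinement go back to Cai et al. (1992). Lemmas 1 and 2 adapt these ideas to tables. Random identifiers restore expressive power (Abboud et al., 2021), although fixed budgets of them have limits (Nerem et al., 2026). Theorem 3(ii) extracts such identifiers from the sample.

The closest precedent for Theorem 2 is Magner et al. (2020), from whom we take the use of output noise to model finite resolution. They show that certain graph models are indistinguishable because their embeddings concentrate around a common limit, under any coupling. Concentration stops at the scale of the sampling fluctuations, here $n^{-1/2}$. Theorem 2 matches the fluctuations themselves and reaches arbitrarily high powers of $1/n$ as $s$ grows. We know of no earlier result that identifies such a threshold.

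### 2.3 Testing independence

Theorem 3 combines the principle of kernel independence tests (Gretton et al., 2005) with injective multiset encodings by analytic activations (Amir et al., 2023). Theorem 4 uses the device of Shah and Peters (2020) of hiding one variable in the fine digits of another. Boeken et al. (2026) and Sutherland (2026) give obstructions to consistent testing of conditional independence over large classes. In Theorem 4 a consistent procedure does exist, so the obstruction lies in the network.

## 3 Model

### 3.1 Problem setup

The data set $D$ consists of $n$ i.i.d. rows $Z=(X,Y)$, with
$$Y=f(X)+\varepsilon,\qquad X\in\mathbb R^p,\qquad \varepsilon\sim N(0,\sigma^2)\text{ independent of }X.$$
Both $p$ and $\sigma>0$ are fixed. Variable $j$ is inactive, written $\gamma_j=0$, if $f(X)$ is almost surely a function of $X_{-j}$. Otherwise $\gamma_j=1$.

We write $\pi_j$ for exact posterior inclusion probabilities and $q_j$ for those of a network. The median probability model (MPM) is $\{j:q_j>1/2\}$. The selection loss $L_{\rm sel}$ is the expected binary log loss of $q_j$ for $\gamma_j$, averaged over $j$. We write $\mu F=\int F\,d\mu$ and $[s]=\{1,\dots,s\}$.

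### 3.2 Table networks

A *table network* keeps a finite-dimensional state $h_{ij}$ for each row $i\le n$ and column $0\le j\le p$, where column 0 is a response column. Initially $h_{ij}=e(x_{ij},y_i)$ for $j\ge1$ and $h_{i0}=e_0(y_i)$. Step $\ell=1,\dots,L$ is a row step or a column step:
$$h_{ij}\leftarrow\Psi_\ell\Big(h_{ij},\frac1{p+1}\sum_{k=0}^pG_\ell(h_{ij},h_{ik})\Big)\quad\text{or}\quad h_{ij}\leftarrow\Psi_\ell\Big(h_{ij},\frac1n\sum_{i'=1}^nG_\ell(h_{ij},h_{i'j})\Big).$$
This *backbone* outputs $\Phi=(\Phi_0,\dots,\Phi_p)$ with $\Phi_j=n^{-1}\sum_ih_{ij}$. A *readout* gives $\operatorname{logit}q_j=R(\Phi_j,\Phi_0)$.

All maps are Lipschitz. We scale each $G_\ell$ to be 1-Lipschitz in each argument. Let $b_0$ be a Lipschitz constant of the encoders. Let $b_\ell$ and $b_{L+1}$ be Lipschitz constants of $\Psi_\ell$ and $R$ in each argument. The *gain* is
$$\Gamma=\prod_{\ell=0}^{L+1}4b_\ell .$$
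In general everything may depend on $n$. A *fixed backbone* does not. A *fixed network* is a fixed backbone with readouts $R_n$ whose Lipschitz constants are bounded.

**SelectPFN is a fixed network.** We take its activations to be Lipschitz. We take every attention block, including attention pooling, to be preceded by layer normalization with the usual positive stabilizer. Queries $\mathsf q$, keys $\mathsf k$ and values $\mathsf v$ are then bounded Lipschitz functions of the states. For each head, let
$$G(h,h')=e^{\langle\mathsf q(h),\mathsf k(h')\rangle}\,(\mathsf v(h'),1).$$
The map $\Psi$ divides the two averages, whose denominator is bounded below, and applies the residual and feed-forward maps. The token carrying $\log n$ enters only the readout.

## 4 Theory

We ask which truths a table network can select, and at what cost.

- Section 4.1: one truth defeats all networks of gain $o(\sqrt n)$.
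- Section 4.2: sampling fluctuations reveal it only at a much finer resolution.
- Section 4.3: constructions show that the obstruction is sharp.
- Section 4.4: dependent covariates create a second obstruction.

**Status of the assumptions.** No result assumes anything about training. Theorems 1 and 4 use only the Lipschitz property. Theorem 2 needs smooth maps and bounded inputs. The lower bounds also hold when columns are standardized with sample moments (Remark 1).

**Setting.** For a law $\mu$ of one row with finite second moments, define states $H_j^{\ell,\mu}(z)$ by running the steps on a single row $z$. In column steps, replace the average by the *message*
$$M_j^{\ell,\mu}(h)=\int G_\ell\big(h,H_j^{\ell-1,\mu}(z')\big)\,\mu(dz').$$
Put $\Phi_j(\mu)=\mu H_j^{L,\mu}$. Then $\Phi(D)=\Phi(P_n)$, where $P_n$ is the empirical measure.

**Lemma 1 (Large-sample limit).** *Let the rows have law $P$, and let $v^2=2\max_j(\operatorname{Var}X_j+\operatorname{Var}Y)<\infty$. Then, even if the encoder depends on $j$,*
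$$\big\|\operatorname{logit}q_j-R(\Phi_j(P),\Phi_0(P))\big\|_{L^2}\le v\Gamma/\sqrt n .$$

**Lemma 2 (Transitive symmetry looks like full symmetry).** *Suppose $P$ is invariant under a group that permutes the covariates in $J\subseteq[p]$ transitively and fixes the rest. Let $P^J$ be the average of $P$ over all permutations of $J$. Then $\Phi(P)=\Phi(P^J)$.*

### 4.1 One truth defeats every fixed network

For $3\le s<p$ and $\theta>0$, let
$$f_s=\theta\chi,\qquad \chi(x)=\operatorname{sign}\prod_{1\le j<k\le s}(x_j-x_k).$$
For $s=3$ and $\theta=1$ this is the function in the introduction. The signal is strong: for $s=3$ and i.i.d. continuous covariates, each active variable has conditional effect $\mathbb E\operatorname{Var}(f_3\mid X_{-j})=2\theta^2/3$.

A second example uses only step functions along the axes. With $u_j=\operatorname{sign}(x_j)$, let
$$f^{\rm a}=u_2u_3+u_4u_5,\qquad f^{\rm b}=\mathbf 1\{x_1>0\}(u_2u_3+u_4u_5)+\mathbf 1\{x_1\le0\}(u_2u_4+u_3u_5).$$
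The first has the form of Luo's interaction-only family. The second is a sum of two trees of depth three. Variable 1 is active only in $f^{\rm b}$.

**Theorem 1 (Blind spots).** *Let the covariates be i.i.d. $N(0,1)$ or $U[-1,1]$. There is $C=C(\theta,\sigma)$ such that the following hold for every table network and every $n$.*

*(i) Under $f_s$, there is a nonrandom $a$ with $\mathbb E|\operatorname{logit}q_j-a|\le C\Gamma/\sqrt n$ for all $j\in[p]$.*

*(ii) Under the meta-prior that is uniform on the column permutations of $f_s$,*
$$L_{\rm sel}\ge\operatorname{Ent}(s/p)-C\Gamma/\sqrt n,$$
*where $\operatorname{Ent}$ is the Bernoulli entropy. The loss of the exact posterior tends to zero.*

*(iii) If $p\ge5$, there is a nonrandom $a'$ with $\mathbb E|\operatorname{logit}q_1-a'|\le C\Gamma/\sqrt n$ under both $f^{\rm a}$ and $f^{\rm b}$.*

The value $\operatorname{Ent}(s/p)$ is the loss of the constant guess $q_j=s/p$. For the exact posterior, Luo's prior-weight law says that more weight on the right structures lowers the detection threshold. In (ii) these structures have all the weight, and a fixed network still gains nothing in the limit.

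**Corollary 1 (Failure of uniform amortization).** *Consider the truth $f_s$ in the setting of Theorem 1.*

*(i) If networks of gain $\Gamma_n$ satisfy $q\to\gamma$ in probability, then $\Gamma_n/\sqrt n\to\infty$.*

*(ii) If the MPM of a fixed network is consistent, then $q_j=1/2+O_P(n^{-1/2})$ for every $j$. With the other weights held fixed, this occurs for at most one value of the output bias.*

For all other biases, uniform amortization therefore fails under every prior whose posterior is consistent at $f_s$. This includes every finite prior that contains $f_s$.

### 4.2 The signal is hidden down to resolution $n^{-\lfloor s/2\rfloor/2}$

Theorem 1 leaves room for small differences between the scores to be informative. This matters because rankings and knockoff statistics do not depend on the scale of the scores, and because a readout could amplify them.

Let $P$ be the law of a row under $f_s$. Let $\bar P$ have the same marginals for $X$ and $Y$, but with $Y$ independent of $X$. We call a sample from $\bar P$ *pure noise*. For $\zeta>0$, let $d_n(\zeta)$ be the total variation distance between the laws of $\Phi(D)+\zeta\xi$ under $P$ and under $\bar P$. Here $\xi$ is an independent standard Gaussian vector.

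**Theorem 2 (Exact resolution).** *Let the covariates be i.i.d. $U[-1,1]$, and let responses be clipped to $[-B,B]$ for a fixed integer $B\ge1$. Put $m=\lfloor s/2\rfloor$.*

*(i) Samples $D\sim P^n$ and $\bar D\sim\bar P^n$ can be coupled so that every fixed backbone with $C^\infty$ maps satisfies*
$$|\Phi(D)-\Phi(\bar D)|=O_P(n^{-m/2}).$$
*Consequently $d_n(\zeta_n)\to0$ whenever $n^{m/2}\zeta_n\to\infty$.*

*(ii) Some fixed backbone with $C^\infty$ maps has $\liminf_nd_n(n^{-m/2})>0$.*

If a perturbation of size $2^{-b}$ is read as $b$ bits of precision, then no advantage over chance is possible below $\frac12\lfloor s/2\rfloor\log_2n-O(1)$ bits. With twenty active variables, a representation known to within $n^{-4.9}$ is asymptotically distributed as it would be on pure noise.

The proof has two parts. Up to an error of order $n^{-m/2}$, the backbone uses only smooth statistics that single out at most $m-1$ active columns at a time. The covariances of these statistics involve at most $s-2$ active columns, which is too few to determine the sign of a permutation. A local limit argument then couples the statistics almost exactly.

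**Corollary 2 (Ranking and knockoff mode).** *In the setting of Theorem 2(i), let $n^{m/2}\zeta_n\to\infty$. Score variable $j$ by $R_n(\Phi_j+\zeta_n\xi_j,\Phi_0+\zeta_n\xi_0)$, where $R_n$ is any measurable function. Then the ranking, with ties broken at random, converges in law to a uniform ranking. In knockoff mode at level $\alpha$, with independent copies as knockoffs, the probability of making any discovery is at most $\alpha+o(1)$.*

### 4.3 What is enough for consistency

**Theorem 3 (Matching constructions).**

*(i) For each $p$ there is a fixed network, with one row step, one column step and width $O(p)$, that has the following property. If the covariates are independent and their supports are nondegenerate intervals, its MPM is consistent for every continuous $f$. If they are also identically distributed, it is consistent for every measurable $f$ with at most two active variables.*

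*(ii) Let the covariates be i.i.d. $N(0,1)$ or $U[-1,1]$, and let $\Gamma_n/\sqrt n\to\infty$. There are three-step networks of width $O(p^2)$, with gain at most $\Gamma_n$ for large $n$, such that $q\to\gamma$ in probability for every measurable $f$.*

Part (i) gives uniform amortization for its truths under any prior whose posterior is consistent, with a single set of weights. It also shows that $f_3$ has the fewest active variables possible and that its discontinuity is necessary.

Part (ii) matches Corollary 1(i): convergence $q\to\gamma$ for all truths is achievable if and only if $\Gamma_n/\sqrt n\to\infty$. If every $b_\ell$ is bounded by a sufficiently large constant, the required depth is $\Theta(\log n)$. The lower bound follows from the definition of $\Gamma$, and the upper bound from splitting the construction's multiplications into doublings.

### 4.4 Under dependent covariates, column identities do not suffice

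Let $p=2$. Let $\mathcal P_j$ consist of the laws in which $X$ has an everywhere positive density and finite second moments, and $Y=\cos(\nu X_j)+\varepsilon$ for some $\nu>0$.

**Theorem 4 (Collisions).**

*(i) Under the prior that takes $j$ uniform and $\nu$ exponential, $\pi\to\gamma$ in probability at every law in $\mathcal P_1\cup\mathcal P_2$.*

*(ii) For every fixed backbone, even one whose encoder depends on the column index, there are $P_1\in\mathcal P_1$ and $P_2\in\mathcal P_2$ with $\Phi(P_1)=\Phi(P_2)$. Hence no readouts with Lipschitz constant $O(\sqrt n)$ give $q\to\gamma$ at both.*

The covariate law cancels from the exact posterior, so one Bayesian rule handles all these designs. It does not cancel from a finite-dimensional representation.

## 5 Discussion

Uniform amortization can fail before training begins, because no generic choice of weights has it. For i.i.d. Gaussian or uniform covariates, our results give the cost. One fixed layer handles all continuous truths. Recovering the labels of all truths takes gain of larger order than $\sqrt n$.

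**What the theory says about the architecture.** Two choices drive Theorems 1 and 2: columns have no identities, and the backbone does not see $n$. Distinct column identities invalidate Lemma 2. By Theorem 4, they do not make a fixed backbone adequate for dependent covariates.

**Limitations.**

- *Sample size.* The gain of a trained transformer can be very large. The bounds do not contradict Luo's experiments at $n\le1000$.
- *Special truths.* The blind spots use exact symmetry. We do not claim that they have positive probability under Luo's meta-prior.
- *Smoothness.* Theorem 2 does not cover ReLU activations or unclipped responses.
- *Constructions.* Theorems 2(ii) and 3 are proved in the class of Section 3.2. We do not realize them with layer normalization, or show that training finds them.

**Extensions.** Theorem 2 locates the resolution at which an advantage over chance first becomes possible. The resolution needed for consistent recovery by a fixed backbone remains open.

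## AI Use Statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been independently checked.

## Appendix A. Proofs

Besides the Borsuk–Ulam theorem, we use four cited results.

- **(F1)** Normalized i.i.d. sums in $\mathbb R^d$ with finite nonsingular covariance converge to the Gaussian law in total variation, provided some convolution power has a nonzero absolutely continuous part (Prokhorov's theorem; see Bally and Caramellino, 2016).
- **(F2)** $\mathbb E\sup_F|(P_n-P)F|=O(n^{-1/2})$ over the unit ball of $C^r$ on a box of dimension less than $2r$. The same holds over a bounded class that is uniformly Lipschitz in a parameter from a compact Euclidean set (van der Vaart and Wellner, 1996, Sections 2.7 and 2.14).
- **(F3)** If the prior charges every Kullback–Leibler neighbourhood of the truth, any set that can be tested against the truth with uniformly exponentially small errors has posterior mass tending to zero (Schwartz, 1965).
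- **(F4)** With exact knockoffs, knockoff mode has false discovery rate at most $\alpha$ for any scoring map, including a randomized one (Luo, 2026, Theorem 1).

### A.1 The two lemmas and proofs for Section 4.1

**Proof of Lemma 1.** Write $H=H^P$ and set
$$\mathcal E_\ell=\max_j\|h^\ell_{1j}-H_j^\ell(Z_1)\|_{L^2},\qquad v_\ell=\max_j\|H_j^\ell(Z_1)-H_j^\ell(Z_2)\|_{L^2}.$$
Then $\mathcal E_0=0$, $v_0\le b_0v$ and $v_\ell\le3b_\ell v_{\ell-1}$.

In either kind of step, replacing the actual states by the states $H$ changes the average by at most $2\mathcal E_{\ell-1}$ in $L^2$. A column step has the further error
$$\frac1n\sum_i\Big[G_\ell\big(H_j^{\ell-1}(Z_1),H_j^{\ell-1}(Z_i)\big)-M_j^{\ell,P}\big(H_j^{\ell-1}(Z_1)\big)\Big].$$
Given $Z_1$, the terms with $i\ge2$ are independent and centred, so all $n$ terms are orthogonal. Each has norm at most $v_{\ell-1}$. Hence $\mathcal E_\ell\le3b_\ell\mathcal E_{\ell-1}+b_\ell v_{\ell-1}/\sqrt n$.

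Thus $w_\ell=\mathcal E_\ell+v_\ell/\sqrt n$ satisfies $w_\ell\le4b_\ell w_{\ell-1}$. Pooling has error at most $w_L$, and the logit has error at most $2b_{L+1}w_L\le v\Gamma/\sqrt n$. ∎

**Proof of Lemma 2.** By induction on $\ell$, under $P^J$ the columns in $J$ have equal messages, and the states are equivariant under permutations of $J$. So $H_j^{\ell,P^J}$ is invariant under the permutations of $J$ that fix $j$.

Let $F$ be any integrable function with this invariance. By transitivity, every permutation of $J$ is an element of the given group followed by a permutation fixing $j$. Therefore $P^JF=PF$.

Apply this to $F=G_\ell(h,H_j^{\ell-1,P^J}(\cdot))$. A second induction shows that $P$ and $P^J$ have the same messages and states. Applying it to $F=H_j^{L,P^J}$ finishes the proof. ∎

**Proof of Theorem 1.** (i) The law $P$ is invariant under even permutations of $[s]$, which act transitively since $s\ge3$. Odd permutations turn $f_s$ into $-f_s$. Under $P^{[s]}$, the conditional law of $Y$ is therefore $\frac12N(\theta,\sigma^2)+\frac12N(-\theta,\sigma^2)$ for almost every $x$. Thus $P^{[s]}=\bar P$.

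The law $\bar P$ is invariant under all permutations of $[p]$, so Lemma 2 gives $\Phi_1(P)=\dots=\Phi_p(P)$. Now apply Lemma 1.

(ii) Part (i) holds for each permuted truth, and the log loss is 1-Lipschitz in the logit. Any common probability has average loss at least $\operatorname{Ent}(s/p)$ on labels with $s$ ones. The prior has finitely many distinct laws, each of which determines its labels. Its posterior is therefore consistent, and the Bayes loss $\mathbb E[p^{-1}\sum_j\operatorname{Ent}(\pi_j)]$ tends to zero.

(iii) Both truths are invariant under $(23)(45)$, $(24)(35)$ and $(25)(34)$, which generate a transitive group on $J=\{2,3,4,5\}$. Given $x_1$, each truth uses one of the three pairings of $J$. After averaging over all permutations of $J$, that pairing is uniform in both cases. The averaged laws coincide, and Lemmas 1 and 2 apply. ∎

**Proof of Corollary 1.** (i) The expectation $\mathbb E|\operatorname{logit}q_1-\operatorname{logit}q_p|$ must diverge, and it is at most $2C\Gamma_n/\sqrt n$.

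(ii) Consistency puts $\operatorname{logit}q_1$ and $\operatorname{logit}q_p$ on opposite sides of zero with probability tending to one. Their common centre then satisfies $a_n=O(n^{-1/2})$. Changing the output bias shifts every $a_n$ by the same constant. ∎

**Remark 1 (Standardization).** Suppose a column has population mean 0 and variance 1. Standardizing it with its sample mean $\bar x$ and standard deviation $\hat s$ changes its entries by $\bar x^2+(\hat s-1)^2$ in mean square. Under finite fourth moments this has expectation $O(1/n)$. Lemma 1 then holds for the population-standardized law with $\mathcal E_0=O(b_0/\sqrt n)$. This covers Theorem 1 and the laws constructed for Theorem 4. In Theorem 2, standardizing the clipped data is itself a smooth column step, outside an event of vanishing probability.

### A.2 A coupling of the two samples

The first lemma concerns sums with both lattice and continuous coordinates.

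**Lemma 3.** *Let $\mathcal K$ be a finite set. Let $t:[0,1]^k\to\mathbb R^d$ list the nonconstant monomials of degree at most $r$. For $\tau\in\mathcal K$, put $T(w,\tau)=\mathbf e_\tau\otimes(1,t(w))$, where $\mathbf e_\tau$ is a coordinate vector. Let $A$ be an integer matrix acting on the first factor.*

*Suppose two laws of $(w,\tau)$ both dominate $\eta>0$ times the uniform law, and give $AT$ the same mean and covariance. Then the corresponding sums of $N$ independent copies of $AT$ differ in total variation by at most $CN^{-1/8}$, where $C$ depends only on $\mathcal K,k,r,A,\eta$.*

**Proof.** Let $\mathbb G_0=\{c\in\mathbb Z^{\mathcal K}:\sum_\tau c_\tau=0\}\times(\mathbb R^d)^{\mathcal K}$. We call its two factors the count part and the moment part.

*Step 1 (shifts).* Let $S_N$ be the sum of $N$ copies of $T$ under either law. We claim that
$$\mathrm{TV}(S_N,S_N+g)\le C(1+|g|)/\sqrt N\qquad(g\in\mathbb G_0).\tag{1}$$
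It suffices to treat $g$ with count part $\mathbf e_\tau-\mathbf e_{\tau'}$, possibly zero, and moment part of norm at most 1. A general $g$ is a sum of $O(1+|g|)$ such elements.

The partial derivatives of $t$ at interior points span $\mathbb R^d$, because a polynomial with zero gradient is constant. Hence $(w_1,\dots,w_d)\mapsto\sum_it(w_i)$ is a submersion somewhere, and (F1) applies to $t(w)$ with $w$ uniform. So sums of $\kappa$ or $\kappa+1$ copies of $t(w)$, shifted by any vector of norm at most 1, are within $o(1)$ of $N(\kappa\mathbb Et,\kappa\operatorname{Cov}t)$ in total variation as $\kappa\to\infty$.

Take a block of $N_0=\kappa|\mathcal K|+1$ uniform draws. Let $\rho_\tau$ be the law of its sum given the count vector $\kappa\mathbf 1+\mathbf e_\tau$. Given the counts, the moment sums for different elements of $\mathcal K$ are independent. For a large fixed $\kappa$, it follows that $\mathrm{TV}(\rho_{\tau'}*\delta_g,\rho_\tau)\le\frac12$ for all our $g$.

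The unconditional block law dominates a fixed multiple of both $\rho_\tau$ and $\rho_{\tau'}$. It therefore dominates $\rho*\frac12(\delta_0+\delta_g)$ for some measure $\rho$ whose mass is bounded below. The same holds under either given law, at the cost of a factor $\eta^{N_0}$.

As in Mineka's (1973) coupling, we can now write $S_N=S^\circ+g\cdot\mathrm{Bin}(K,\frac12)$. The two terms are independent given $K$, and $K\sim\mathrm{Bin}(\lfloor N/N_0\rfloor,c)$ with $c>0$. A unit shift changes $\mathrm{Bin}(K,\frac12)$ by at most $(K+1)^{-1/2}$ in total variation. Taking expectations proves (1).

*Step 2 (smoothing).* The group $\mathbb G=A\mathbb G_0$ is the product of a lattice and a linear space. Each $g\in\mathbb G$ has a preimage in $\mathbb G_0$ of norm at most $C|g|$, so (1) holds for $AS_N$ and $g\in\mathbb G$.

Subtract one fixed value of $AT$ from every summand, so that the two sums $S,S'$ lie in $\mathbb G$. Let $V$ be the real span of $\mathbb G$. Rounding coordinates in a lattice basis gives a map $\mathrm{rd}:V\to\mathbb G$ with $|\mathrm{rd}(v)-v|\le C$ and $\mathrm{rd}(v+g)=\mathrm{rd}(v)+g$ for $g\in\mathbb G$.

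Let $\xi$ be standard Gaussian on $V$ and let $b\ge1$. Since $\mathrm{rd}(S+b\xi)=S+\mathrm{rd}(b\xi)$, inequality (1) gives
$$\mathrm{TV}(S,S')\le Cb/\sqrt N+\mathrm{TV}(S+b\xi,S'+b\xi).$$

*Step 3 (Lindeberg replacement).* For any Borel set $E$, the function $v\mapsto\mathbb P(v+b\xi\in E)$ has third derivatives on $V$ bounded by $Cb^{-3}$. The summands are bounded and have matching first two moments. Replacing them one at a time bounds the last distance by $CNb^{-3}$. Take $b=N^{3/8}$. ∎

From here until the end of Appendix A.3, $P$ and $\bar P$ denote the clipped laws on $\mathcal Z=[-1,1]^p\times[-B,B]$.

Call $F$ *$k$-labelled* if, for some $J\subseteq[s]$ with $|J|\le k$, it is invariant under all permutations of the covariates in $[s]\setminus J$. An $(s-2)$-labelled function is invariant under a transposition of two active variables. The law $\bar P$ is the average of $P$ and its image under that transposition. Hence
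$$PF=\bar PF\quad\text{for every bounded $(s-2)$-labelled }F.\tag{2}$$
Note that $1\le m\le s-2$ and $2(m-1)\le s-2$.

**Lemma 4.** *Let $r=10m(p+1)$. The empirical measures $\mu$ of $D\sim P^n$ and $\mu'$ of $\bar D\sim\bar P^n$ can be coupled so that, with probability tending to one,*
$$|(\mu-\mu')F|\le Cn^{-m}\|F\|_{C^r}\quad\text{for all $(m-1)$-labelled }F\in C^r(\mathcal Z).$$

**Proof.** *Step 1 (representation).* Spread the atoms at $y=B$ and $y=-B$ uniformly over $[B,B+1]$ and $[-B-1,-B]$. Clipping undoes this. On the enlarged box, $\bar P$ has a density that is bounded above and below and depends only on $y$. Moreover
$$dP/d\bar P=1+\chi(x)\beta(y),\qquad\sup|\beta|<1,$$
where $\beta(y)=\tanh(\theta y/\sigma^2)$ for $|y|<B$.

For a permutation $\tau$ of $[s]$, let $\tau w$ have coordinates $w_{\tau(k)}$ for $k\le s$, with the others unchanged. Draw $W\sim\bar P$. If $\tau$ is uniform, then $\tau W\sim\bar P$. If instead $\tau$ has conditional probabilities
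$$\big(1+\operatorname{sgn}(\tau)\chi(W)\beta(W)\big)/s!,$$
then $\tau W\sim P$. In both cases, given $W$, the restriction of $\tau$ to any set of at most $s-2$ indices is uniform. Indeed, transposing two of the remaining indices reverses the sign.

*Step 2 (coupling in small cubes).* Partition the enlarged box into cubes of side $\delta=1/\lceil n^{1/(10(p+1))}\rceil$. There are $O(n^{1/10})$ cubes. Couple the samples so that their numbers of points $W_i$ in each cube agree. With probability tending to one, every cube has at least $cn^{9/10}$ points.

Let $A$ have one row for each $J\subseteq[s]$ of size $m-1$ and each injection $\iota:J\to[s]$, with entries $\mathbf 1\{\tau|_J=\iota\}$. Rescale each cube to $[0,1]^{p+1}$. The two conditional laws of $(W,\tau)$ dominate a multiple of the uniform law that is independent of $n$ and the cube.

A product of two coordinates of $AT$ depends on $\tau$ through at most $2(m-1)\le s-2$ indices. So the means and covariances of $AT$ agree, and Lemma 3 applies. Given the counts, the cubes are independent. We can thus make the sums of $AT$ agree in every cube, except with probability $O(n^{1/10}n^{-9/80})+o(1)=o(1)$.

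*Step 3 (Taylor expansion).* If $F$ is $(m-1)$-labelled, then $F(\operatorname{clip}(\tau w))$ depends on $\tau$ only through $\tau|_J$, for some $J$ of size $m-1$. It is $C^r$ in $w$ on each cube, because $\pm B$ lie on the grid. Replace it by its Taylor polynomial on each cube. The two sample averages then agree exactly, and the replacement costs at most $C\delta^r\|F\|_{C^r}\le Cn^{-m}\|F\|_{C^r}$. ∎

### A.3 Proofs for Section 4.2

**Proof of Theorem 2(i).** Use the coupling of Lemma 4. Fix $K\ge1$, let $\epsilon=K/\sqrt n$, and take $n$ so large that $\epsilon\le1$. By (F2) and (2), there is an event of probability at least $1-C/K-o(1)$ on which the conclusion of Lemma 4 holds and
$$|(\mu-\bar P)F|+|(\mu'-\bar P)F|\le\epsilon\|F\|_{C^r}\quad\text{for all $(s-2)$-labelled }F\in C^r.\tag{3}$$
Work on this event. Constants below depend on the backbone but not on $n$, $K$ or the data. Inputs are bounded, so by induction all states lie in fixed balls. Bounds involving a state argument $h$ are uniform on any fixed ball.

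*Step 1 (the messages are nearly symmetric).* Write $\bar H$ and $\bar M$ for the states and messages under $\bar P$. The messages $\bar M_j^\ell$ coincide for $j\ge1$, and each $\bar H_j^\ell$ is smooth and 1-labelled. For any derivative $\partial$ in $h$, of any fixed order,
$$\partial(M_j^{\ell,\mu}-\bar M_j^\ell)(h)=\mu\big[\partial G_\ell(h,H_j^{\ell-1,\mu})-\partial G_\ell(h,\bar H_j^{\ell-1})\big]+(\mu-\bar P)\,\partial G_\ell(h,\bar H_j^{\ell-1}).$$
The last term is $O(\epsilon)$ by (3). Induction on $\ell$ gives $\|H_j^{\ell,\mu}-\bar H_j^\ell\|_\infty\le C\epsilon$. It also shows that
$$E_j^\ell=(M_j^{\ell,\mu}-\bar M_j^\ell)/\epsilon$$
is bounded, together with its derivatives of every fixed order.

*Step 2 (each additional label costs a factor $\epsilon$).* Hold these functions fixed. For $\lambda\in[0,1]^s$, run the steps on a row $z$ with message $\bar M_k^\ell+\epsilon\lambda_kE_k^\ell$ in each active column $k$, and message $M_k^{\ell,\mu}$ in every other column. Call the resulting states $H_j^\ell(z;\lambda)$. They have three properties.

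- At $\lambda=\mathbf 1$ they equal $H_j^{\ell,\mu}(z)$.
- As functions of $(z,\epsilon\lambda)$, they have bounded derivatives of every fixed order, by the chain rule.
- If $\lambda$ vanishes outside $I\subseteq[s]$, the columns in $[s]\setminus I$ use identical maps. Then $H_j^\ell(\cdot;\lambda)$ is invariant under permutations of $[s]\setminus(I\cup\{j\})$.

Let $g$ be a coordinate of $G_{\ell+1}(h,\cdot)$ or of the identity map. The fundamental theorem of calculus in each $\lambda_k$ gives
$$g\circ H_j^{\ell,\mu}=\sum_{I\subseteq[s]}F_I,\qquad F_I(z)=\int_{[0,1]^I}\Big(\prod_{k\in I}\partial_{\lambda_k}\Big)\,g\big(H_j^\ell(z;\lambda_I,0)\big)\,d\lambda_I .$$
Each $F_I$ is $(|I|+1)$-labelled and satisfies $\|F_I\|_{C^r}\le C\epsilon^{|I|}$. We bound $|(\mu-\mu')F_I|$ in three cases.

- If $|I|\le m-2$, Lemma 4 gives $Cn^{-m}\le C\epsilon^m$.
- If $|I|=m-1$, then $F_I$ is $(s-2)$-labelled, and (3) gives $C\epsilon\cdot\epsilon^{m-1}$.
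- If $|I|\ge m$, the sup norm gives $C\epsilon^m$.

Therefore
$$|(\mu-\mu')(g\circ H_j^{\ell,\mu})|\le C\epsilon^m.\tag{4}$$

*Step 3 (comparing the two runs).* Let $\mathcal D_\ell=\max_j\|H_j^{\ell,\mu}-H_j^{\ell,\mu'}\|_\infty$, so that $\mathcal D_0=0$. In a column step,
$$(M_j^{\ell,\mu}-M_j^{\ell,\mu'})(h)=(\mu-\mu')G_\ell(h,H_j^{\ell-1,\mu})+\mu'\big[G_\ell(h,H_j^{\ell-1,\mu})-G_\ell(h,H_j^{\ell-1,\mu'})\big].$$
By (4), both kinds of step satisfy $\mathcal D_\ell\le C(\mathcal D_{\ell-1}+\epsilon^m)$. A last use of (4), for pooling, gives $|\Phi(\mu)-\Phi(\mu')|\le CK^mn^{-m/2}$. As $K$ is arbitrary, this is the $O_P$ bound. Finally,
$$d_n(\zeta_n)\le\mathbb E\min\{1,|\Phi(\mu)-\Phi(\mu')|/\zeta_n\}\to0.\qquad∎$$

**Proof of Theorem 2(ii).** Choose a nonzero smooth $g$ supported in $(0,B)$ with $\mathbb Eg(Y)=0$. Choose nonzero smooth $g_3,\dots,g_{2m}$ with disjoint supports in $(-B,0)$. This list is empty when $m=1$.

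A column step computes $\hat c_{lk}=P_n[x_kg_l(y)]$. A row step then computes $L_l(x)=\sum_{k=1}^p\hat c_{lk}x_k^{s-l}$ for $3\le l\le2m$. Pooling can therefore return $\hat c$ and, in columns 1 and 2 respectively,
$$N_1=P_n\Big[g(y)x_1^{s-1}\prod_{l\ge3\text{ odd}}L_l(x)\Big],\qquad N_2=P_n\Big[g(y)x_2^{s-2}\prod_{l\ge4\text{ even}}L_l(x)\Big].$$
Every column computes both statistics with its own entry, so no column identities are used. All values are bounded, so the maps can be taken smooth and Lipschitz.

Expand the products. Each $N_i$ is a sum of products of $m-1$ entries of $\hat c$ with one empirical average of $g(y)$ times a monomial in at most $m$ covariates. By (2), these averages and the entries of $\hat c$ have mean zero under both laws. The central limit theorem gives, under each law,
$$(\sqrt n\,\hat c,\ n^{m/2}N_1,\ n^{m/2}N_2)\Rightarrow(c,\Xi_1,\Xi_2).$$

If $\hat c$ is nonempty then $s\ge4$, and (2) shows that $c$ has the same nonsingular diagonal covariance under both laws. It is independent of the limits of the other averages, because the supports in $y$ are disjoint. Hence
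$$\mathbb E[\Xi_1\Xi_2\mid c]=\mathbb E_{X,Y}\Big[g(Y)^2X_1^{s-1}X_2^{s-2}\prod_{l=3}^{2m}\sum_kc_{lk}X_k^{s-l}\Big].$$
This is a polynomial in $c$. Since $2m\ge s-1$, its coefficient of $\prod_lc_{ll}$ under $P$ exceeds that under $\bar P$ by
$$\mathbb E[g(Y)^2\beta(Y)]\cdot\mathbb E\Big[\chi(X)\prod_{l=1}^sX_l^{s-l}\Big]=\frac{\mathbb E[g(Y)^2\beta(Y)]}{s!}\,\mathbb E\prod_{j<k\le s}|X_j-X_k|>0.$$
The equality follows by expanding the Vandermonde determinant.

A perturbation of size $n^{-m/2}$ adds independent standard normals to $\Xi_1$ and $\Xi_2$ and does not affect $c$. It leaves the conditional cross moment unchanged. The two perturbed limit laws therefore differ. Total variation is lower semicontinuous under weak convergence, which proves the claim. ∎

**Proof of Corollary 2.** Under $\bar P$ the scores are exchangeable, so the ranking is uniform. Theorem 2(i) transfers this to $P$ up to $o(1)$.

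For knockoff mode, apply the theorem with $2p$ columns. By equivariance, random interleaving does not change the law of the scores. Under $\bar P$ every discovery is false, so (F4) bounds the probability of any discovery by $\alpha$. This bound also transfers up to $o(1)$. ∎

### A.4 Proofs for Section 4.3

**Proof of Theorem 3.** *Step 1 (encoding the rest of the row).* For $c\in\mathbb R^p$ and a column $j$, put
$$U=\tanh X_j,\qquad V=\Big(\tanh Y,\ \Big(\sum_{k\ne j}\tanh(X_k+lc_k+b)\Big)_{0\le l<p,\ 1\le b\le2p}\Big),$$
where $l$ and $b$ are integers. If column $k$ holds $c_k$, one row step computes $V$ by summing over the row and subtracting the cell's own term. The response cell can be encoded to contribute a known constant.

We claim that $V$ determines $Y$ and the multiset $\{(X_k,c_k):k\ne j\}$. We have $\tanh(a+b)=1-2/(1+e^{2a}e^{2b})$. A rational function $w\mapsto\sum_{k\ne j}(1+e^{2a_k}w)^{-1}$ is determined by $2p$ of its values, and its poles and residues determine the multiset $\{a_k\}$. So $V$ determines the polynomial $\prod_{k\ne j}(w-X_k-lc_k)$ for $p$ values of $l$, and hence for all $l$. Its factorization gives the claim.

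*Step 2 (two attention heads).* Define
$$\mathcal A(u,v)=\frac{\mathbb E[Ue^{uU+\langle v,V\rangle}]}{\mathbb E[e^{uU+\langle v,V\rangle}]},\qquad t_j(c)=\mathbb E\big|\mathcal A(U,V)-\mathcal A(U,0)\big|.$$
One column step with two softmax heads, followed by pooling, computes the empirical version $T_j(c)$. Since $U$ and $V$ are bounded, this step can be made globally Lipschitz. All integrands are bounded and Lipschitz in $(u,v,c)$ on compact sets, and the denominators are bounded below. Thus $t_j$ is continuous, and by (F2),
$$\sup_{|c|\le K}|T_j(c)-t_j(c)|=O_P(n^{-1/2})\quad\text{for every }K.\tag{5}$$

*Step 3 ($t_j(c)=0$ exactly when $U$ and $V$ are independent).* Independence clearly gives $t_j(c)=0$. In particular, this holds for inactive $j$.

Conversely, suppose $t_j(c)=0$. The covariates are independent and the noise is Gaussian, so the law of $(U,V)$ has the same null sets as the product of its marginals. By continuity, $\mathcal A(u,v)=\mathcal A(u,0)$ on the product of the supports.

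Fix $u$ in the support of $U$, and let $\psi(V)=\mathbb E[(U-\mathcal A(u,0))e^{uU}\mid V]$. Then $\mathbb E[\psi(V)e^{\langle v,V\rangle}]=0$ on the support of $V$. Multiplying by $\psi(v)$ and integrating over the law of $V$ gives
$$\sum_{k\ge0}\big|\mathbb E[\psi(V)V^{\otimes k}]\big|^2/k!=0.$$
Polynomials are dense because $V$ is bounded, so $\psi=0$.

Hence, for any event $E\in\sigma(V)$ of positive probability, $\mathbb E[e^{uU}\mid E]$ and $\mathbb Ee^{uU}$ have the same logarithmic derivative on an interval. Both are analytic and equal 1 at $u=0$, so they coincide. This is independence.

*Step 4 (part (i)).* Take $c=0$. Only $l=0$ is then needed, so the width is $O(p)$. Suppose $t_j(0)=0$, and let $\mathcal M$ be the multiset of the other covariates. By Steps 1 and 3, $X_j$ is independent of $(Y,\mathcal M)$. Dividing by the characteristic function of the noise shows that $X_j$ is independent of $(f(X),\mathcal M)$.

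The conditional law of $f(X)$ given $(X_j,\mathcal M)$ thus depends only on $\mathcal M$. It is supported on at most $(p-1)!$ points. So for almost every $x_{-j}$, the function $f(\cdot,x_{-j})$ takes finitely many values outside a null set. If it is continuous on an interval, it is constant, and $j$ is inactive.

Suppose instead that the covariates are i.i.d. and $f=f(x_j,x_k)$. For each rational $a$,
$$\mathbb E[e^{\mathrm iaf(X)}\mid X_j=u,\mathcal M]=\frac1{p-1}\sum_{l\ne j}e^{\mathrm iaf(u,X_l)},$$
and this does not depend on $u$. So for almost every $(u,u')$, the i.i.d. terms $e^{\mathrm iaf(u,X_l)}-e^{\mathrm iaf(u',X_l)}$ sum to zero almost surely. They then have zero mean and variance. Hence $f(u,\cdot)=f(u',\cdot)$ almost everywhere, and again $j$ is inactive.

In both cases, $t_j(0)>0$ exactly for active $j$. By (5), the readout
$$\operatorname{logit}q_j=T_j(0)-\big(1-\tanh(\tfrac18\log n)\big)=T_j(0)-\frac2{1+n^{1/4}}$$
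has a consistent MPM.

*Step 5 (part (ii)).* Begin with a column step that computes $\hat c_k=n^{-1/2}\sum_i\tanh x_{ik}$. Its Lipschitz constant is $O(\sqrt n)$. The vector $\hat c$ converges in law to a nonsingular Gaussian vector, whose coordinates are almost surely distinct.

When $c$ has distinct coordinates, $V$ determines $(Y,X_{-j})$. Step 3 then gives $t_j(c)>0$ for every active $j$. By (5), $T_j(\hat c)$ converges in law to an almost surely positive variable for active $j$, and is $O_P(n^{-1/2})$ for inactive $j$.

Use $\operatorname{logit}q_j=g_nT_j(\hat c)-\sqrt{g_n}$, with $g_n\to\infty$ and $g_n\le\sqrt n$. Then $q\to\gamma$ in probability. The gain is at most $C(p)g_n\sqrt n$, so we may take $g_n=\min\{\sqrt n,\ \Gamma_n/(C(p)\sqrt n)\}$. ∎

### A.5 Proofs for Section 4.4

**Proof of Theorem 4.** (i) By symmetry, take a law in $\mathcal P_1$ with regression function $f_0$. The function $g=f_0-\mathbb E[f_0\mid X_2]$ is bounded, and $\mathbb Eg^2>0$ because the density is positive.

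The mean of $g(X)Y$ is $\mathbb Eg^2$ under the truth. It is zero under every $\cos(\nu x_2)$ with the same covariate law. This variable is uniformly sub-Gaussian, so thresholding its sample mean gives tests with exponentially small errors. The divergence $\|\cos(\nu x_1)-f_0\|_{L^2}^2/(2\sigma^2)$ is continuous in $\nu$ and vanishes at the true frequency. Now apply (F3).

(ii) Let $d$ be the dimension of $\Phi$. We construct a continuous family of laws on the sphere $S^d$ in which antipodal points have different active sets.

*Step 1 (a small perturbation that sets the active variable).* For $t\in[-1,1]$, define an operation $O_t$ on random vectors $(X_1,X_2,U)$. Let $O_0$ be the identity. For $t>0$, first add $tN$, where $N$ is an independent standard Gaussian vector. Then round $X_1$ down to the nearest point of $t(U+2\pi\mathbb Z)$. For $t<0$, do the same with $|t|$ and $X_2$.

The displacement is at most $|t|(|N|+2\pi)$. After $O_t$ with $t>0$, we have $\cos U=\cos(X_1/t)$. If $\rho>0$ is the density just before rounding, the new $(X_1,X_2)$ has density
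$$\frac1t\sum_{k\in\mathbb Z}\int_{x_1}^{x_1+2\pi t}\rho(w,x_2,x_1/t+2\pi k)\,dw>0.$$
Setting $Y=\cos U+\varepsilon$ thus gives a law in $\mathcal P_1$. For $t<0$ it gives a law in $\mathcal P_2$.

*Step 2 (a sphere of laws).* For $\mathbf t\in S^d$, start from the zero vector and apply $O_{t_1},\dots,O_{t_{d+1}}$ in order. Use the same Gaussian vectors and the same $\varepsilon$ for all $\mathbf t$. Let $Z_{\mathbf t}=(X_1,X_2,\cos U+\varepsilon)$ have law $P_{\mathbf t}$. The sign of the last nonzero coordinate of $\mathbf t$ decides the class. So $P_{\mathbf t}$ and $P_{-\mathbf t}$ lie in different classes.

*Step 3 (continuity).* Each operation is continuous in probability, jointly in its parameter and its input. At $t=0$ this follows from the displacement bound. At $t\ne0$, the vector being rounded has a density, so it almost surely avoids the discontinuities of rounding. The displacement bounds also give a square-integrable envelope. Hence $\mathbf t\mapsto Z_{\mathbf t}$ is continuous in $L^2$.

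For coupled rows $Z\sim\mu$ and $Z'\sim\mu'$, step $\ell$ multiplies $\max_j\|H_j^{\mu}(Z)-H_j^{\mu'}(Z')\|_{L^2}$ by at most $3b_\ell$. Thus $\mathbf t\mapsto\Phi(P_{\mathbf t})$ is a continuous map from $S^d$ to $\mathbb R^d$.

*Conclusion.* The Borsuk–Ulam theorem gives $\Phi(P_{\mathbf t})=\Phi(P_{-\mathbf t})$ for some $\mathbf t$. If the readouts have Lipschitz constant $O(\sqrt n)$, Lemma 1 puts $\operatorname{logit}q_1$ within $O_P(1)$ of the same nonrandom sequence under both laws. It cannot tend to $+\infty$ under one and to $-\infty$ under the other. ∎
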